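\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{{\mathbb E}}
\def\T{{\mathcal T}}
\def\En{{\mathcal E}}
\def\M{{\mathcal M}}
\def\Ent{{\rm Ent}}
\def\ep{\varepsilon}
\def\phi{\varphi}

\begin{document}

\title[Nonlinear energy bounds]{NONLINEAR ENERGY BOUNDS AND TWO-SIDED \\
ESTIMATES FOR KANTOROVICH TRANSPORT DISTANCES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The energy estimate of Peyre and Ledoux bounds $W_2^2$ by the integral of the
$\chi^2$-distance along the heat flow. We determine which divergences may replace
$\chi^2$ on an arbitrary weighted manifold. Under non-negative Ricci curvature we obtain
bounds which are two-sided for all measures, singular ones included, and extend them to
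convex cost functions in the form of a nonlinear Littlewood--Paley theorem.
\end{abstract}

\maketitle

\section{{\bf Introduction}}

Let $M$ be a complete connected Riemannian manifold without boundary, with distance $d$,
and let $\mu$ be a probability measure on $M$ with a smooth positive density. Given another
Borel probability measure $\nu$, consider the transport cost
$$
\T_L(\mu,\nu) = \inf_{\pi} \int L(d(x,y))\,d\pi(x,y),
$$
where $\pi$ runs over all couplings of $\mu$ and $\nu$. Here $L$ is a convex function on
$[0,\infty)$, vanishing only at zero, such that for some $1 < p_- \leq p_+ < \infty$
\begin{equation}\label{L}
\lambda^{p_-} L(r) \leq L(\lambda r) \leq \lambda^{p_+} L(r), \qquad \lambda \geq 1, \ r \geq 0.
\end{equation}
The choice $L(r) = r^p$ gives $W_p^p$.

Denote by $\Delta$ the weighted Laplacian of $(M,\mu)$, by $P_t = e^{t\Delta}$ its semigroup,
and by $p_t(x,y)$ the heat kernel with respect to $\mu$. The heat flow started from $\nu$ has densities
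$$
\rho_t(x) = \int p_t(x,y)\,d\nu(y), \qquad t>0.
$$
We write $\iint$ for the integral over $M \times (0,\infty)$ with respect to $d\mu\,dt$.
By the spectral theorem, the basic energy estimate may be stated as follows.

\begin{theorem}[\cite{P}, \cite{L}]
If $\nu$ is absolutely continuous with respect to $\mu$, then
\begin{equation}\label{Led}
W_2^2(\mu,\nu) \, \leq \, 4\,\|\nu - \mu\|_{H^{-1,2}(\mu)}^2 \, = \, 8 \iint (\rho_t - 1)^2.
\end{equation}
\end{theorem}

Ledoux \cite{L} proved such a bound for all $W_p$, and Bobkov and G\"otze \cite{B-G} extended it
to convex costs on ${\mathbb R}^n$. These estimates need no assumption on curvature or dimension.
However, they cannot be reversed. In dimension two and higher, the right-hand side of \eqref{Led}
is infinite as soon as $\nu$ has an atom, although empirical measures are the main application.
One therefore smooths $\nu$ first, at a scale chosen in advance, and estimates the smoothing error
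from the geometry of $M$ (cf. \cite{A-S-T}, \cite{L}).

Our purpose is to find energies which keep the generality of \eqref{Led}, apply to singular measures,
and give the true order of the transport cost. Call a convex function $\phi$ on $[0,\infty)$
{\it admissible} if $\phi(r) = (r-1)^2$ for $0 \leq r \leq 2$, and put
$$
\En_\phi(\nu) = \iint \phi(\rho_t), \qquad K_\phi = \int_2^\infty \frac{dr}{\phi(r)}.
$$
Up to constant factors, the divergences $\int \phi(\rho)\,d\mu$ include the squared Hellinger distance,
the entropy $\Ent(\rho) = \int \rho \log \rho\,d\mu$, and the power divergences of all orders $\alpha>1$.

\begin{theorem}\label{T2}
For every $(M,\mu)$, every admissible $\phi$ with $K_\phi<\infty$, and every probability measure $\nu$,
\begin{equation}\label{main}
W_2^2(\mu,\nu) \, \leq \, C\,(1 + K_\phi)\,\En_\phi(\nu),
\end{equation}
where $C$ is an absolute constant. Conversely, if $\phi$ is admissible and
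$W_2^2 \leq A\,\En_\phi$ holds for all $\mu$ and $\nu$ on all circles, then
$A \geq c\,(1+K_\phi)$ with an absolute constant $c>0$.
\end{theorem}

Thus, a universal energy bound holds if and only if $\phi$ satisfies the Osgood-type condition
$K_\phi<\infty$. The square in \eqref{Led} may be replaced at infinity by
$r \log r\,(\log\log r)^2$, but not by $r \log r$. For the entropy, the loss can be determined
under a curvature assumption.

\begin{theorem}\label{T3}
Let $M$ be compact of dimension $n$, with non-negative Ricci curvature, and let $\mu$ be the
normalized volume. With an absolute constant $C$, for all $\nu$,
\begin{equation}\label{ent}
2 \int_0^\infty \Ent(\rho_t)\,dt \, \leq \, W_2^2(\mu,\nu) \, \leq \,
C \log(n+1) \int_0^\infty \Ent(\rho_t)\,dt.
\end{equation}
The order $\log n$ cannot be improved, even under non-negative sectional curvature.
\end{theorem}

The first inequality in \eqref{ent} follows at once from the known evolution variational
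inequality; the upper bound and its optimality are the new assertions.

To treat general costs, introduce the truncated square function
$$
S_\nu(x) = \Big(\int_0^\infty \min\big\{(\rho_t(x) - 1)^2,\,1\big\}\,dt\Big)^{1/2}.
$$
Write $V(x,r) = \mu(B(x,r))$. The doubling condition and the Poincar\'e inequality state that
\begin{equation}\label{DP}
V(x,\lambda r) \leq c_0 \lambda^\kappa\, V(x,r), \qquad
\int_B |f - f_B|^2\,d\mu \leq c_0 r^2 \int_B |\nabla f|^2\,d\mu
\end{equation}
for all $\lambda \geq 1$, all balls $B = B(x,r)$ and all smooth $f$, where $f_B$ is the mean of $f$ over $B$.

\begin{theorem}\label{T4}
$a)$ Let $(M,\mu)$ be as in Theorem $\ref{T3}$. For every $L$ satisfying \eqref{L} and all $\nu$,
\begin{equation}\label{LP}
\frac{1}{C} \int L(S_\nu)\,d\mu \, \leq \, \T_L(\mu,\nu) \, \leq \, C \int L(S_\nu)\,d\mu,
\end{equation}
where $C$ depends on $n,p_-,p_+$ only.

$b)$ For $L(r) = r^2$, \eqref{LP} holds on every compact $(M,\mu)$ satisfying \eqref{DP},
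with $C = C(c_0,\kappa)$. In this case, if $\phi$ is admissible and $\phi(r) \leq c_1 r^\alpha$
for $r \geq 2$, where $1 \leq \alpha < 1 + 2/\kappa$, then $W_2^2(\mu,\nu)$ and $\En_\phi(\nu)$
are equivalent within factors depending on $c_0,\kappa,c_1,\alpha$ only.
\end{theorem}

In particular, in case $a)$, $W_p(\mu,\nu)$ is equivalent to $\|S_\nu\|_{L^p(\mu)}$ for $1<p<\infty$.
Without the minimum in the definition of $S_\nu$, this norm would be the Littlewood--Paley expression
for $\|\nu-\mu\|_{H^{-1,p}(\mu)}$. So a single truncation accounts, up to constants, for the whole
difference between the transport problem and its linearization.

As an application, let $\mu_N$ be the empirical measure of $N$ independent points with law $\mu$.
Put $\Psi(u) = \log^2(e+u) - 1$, and denote by $d_M$ the diameter of $M$.

\begin{corollary}\label{C5}
$a)$ For every $(M,\mu)$, with absolute constants $C$ and $C'$,
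$$
\E\,W_2^2(\mu,\mu_N) \leq C \iint \Psi\Big(\frac{p_t(x,x) - 1}{N}\Big) \leq
C' \Big(\frac{1}{N} \sum_{k=1}^N \frac{1}{\lambda_k} + \sum_{j=0}^\infty \frac{(j+1)^3}{\lambda_{2^j N}}\Big).
$$
In the second inequality, $-\Delta$ is assumed to have discrete spectrum $0 < \lambda_1 \leq \lambda_2 \leq \dots$

$b)$ In the setting of Theorem $\ref{T4}\,a)$, within factors depending on $n,p_-,p_+$ only,
$$
\E\,\T_L(\mu,\mu_N) \asymp \int L(\sigma_N)\,d\mu, \qquad
\sigma_N^2(x) = \int_0^{d_M^2} \min\Big\{1,\frac{1}{N V(x,\sqrt t\,)}\Big\}\,dt.
$$
\end{corollary}

Part $b)$ is a form of the Ajtai--Koml\'os--Tusn\'ady theorem \cite{A-K-T} for convex costs which is
uniform over all $n$-dimensional compact manifolds of non-negative Ricci curvature, however collapsed.

Let us mention the closest earlier results. Reverse forms of \eqref{Led} are known for bounded densities
\cite{P}, and for densities bounded from both sides $W_p$ lies between two Besov norms \cite{N-B}.
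Sodin and Tsirelson \cite{S-T} characterized the $W_\infty$-distance to the Lebesgue measure by smoothed
vector fields, and a local linearization theory for singular data was developed in \cite{G-H-O}.
Otto and Villani \cite{O-V} bounded $W_2$ by the length of the heat flow. That bound adds up the
contributions of different time scales, while \eqref{main} adds up their squares. For the Gaussian measure,
the martingale coupling used in \cite{E-M-Z} leads after an integration by parts to a bound by the
integrated entropy, but it relies on the linear structure.

Sections 2--3 contain the two ingredients of \eqref{main}, namely a form of the Kantorovich duality and
estimates for the truncated heat flow. Section 4 prepares the examples showing optimality.
The tools for Theorem \ref{T4} are developed in Sections 5--7, and the proofs are completed in
Sections 8--10. The letters $c,C$ denote positive constants which may vary from place to place.

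\section{{\bf Kantorovich Duality with Lipschitz Weights}}

Put $\ell(r) = L(r)/r$ and $\ell(0)=0$. This function is non-decreasing, and by \eqref{L} the right
derivative of $L$ does not exceed $p_+ \ell$. The Legendre transform $L^*$ satisfies \eqref{L} with the
conjugate exponents. In addition, for $a,b,r \geq 0$ and $0<\ep<1$,
\begin{equation}\label{Y}
L^*(\ell(r)) \leq L(r), \qquad ab \leq \ep L^*(a) + \ep^{1-p_+} L(b).
\end{equation}

Call $(f,h)$ a {\it test pair} if $f$ is bounded and Lipschitz, $h \geq 0$ is bounded and
$1$-Lipschitz, and $|\nabla f| \leq \ell(h)$ a.e. As in \cite{L} and \cite{B-G}, we produce test functions
by infimum-convolution. What matters for us is that the gradient of $f$ has a Lipschitz majorant.

\begin{proposition}\label{dual}
With $p = p_+$, and with the supremum taken over all test pairs,
$$
\T_L(\mu,\nu) \leq \sup \Big[(6p)^p \int f\,d(\nu - \mu) - \int L(h)\,d\mu\Big].
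$$
\end{proposition}

\begin{proof}
For a bounded continuous function $u$ on $M$, put
$$
u_k(x) = \inf_y\, \big[u(y) + k L(d(x,y))\big], \qquad k=1,2.
$$
By the Kantorovich duality (\cite{V}, Theorem 1.3), $\T_L(\mu,\nu)$ is the supremum of
$\int u_1\,d\mu - \int u\,d\nu$ over all such $u$. The infimum defining $u_2(x)$ is attained. Let $a(x)$ be
the largest distance from $x$ to a minimizer. The function $a$ is bounded, and
$\delta = u_2 - u_1$ satisfies $\delta \geq L(a)$. Moreover,
\begin{equation}\label{u2}
u_2(z) \leq u_2(x) + 2L\big(a(x) + d(x,z)\big) - 2L(a(x)), \qquad x,z \in M.
\end{equation}
Hence $u_2$ is Lipschitz, with $|\nabla u_2| \leq 2p\,\ell(a)$ at all points of differentiability.

The function $h(z) = \inf_x\, [L^{-1}(\delta(x)) + d(x,z)]$ is bounded and $1$-Lipschitz, and
$L(h) \leq \delta$. We claim that $h \geq \ep a$ with $\ep = 1/(6p)$. Otherwise there are points $x,z$
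such that, with $b = a(z)$,
$$
a(x) + d(x,z) \, \leq \, L^{-1}(\delta(x)) + d(x,z) \, < \, \ep b.
$$
Insert the farthest minimizer for $u_2(z)$ in the definition of $u_1(x)$ and apply \eqref{u2}:
$$
u_1(x) \leq u_2(z) - 2L(b) + L((1+\ep) b) \leq u_2(x) - \big(2 - (1+\ep)^p - 2\ep\big) L(b).
$$
Thus $\delta(x) \geq L(b)/3$, which contradicts $\delta(x) < L(\ep b) \leq L(b)/6$.

It follows that $|\nabla u_2| \leq (6p)^p\,\ell(h)$. Since $u_2 \leq u$ and $u_1 \leq u_2 - L(h)$,
$$
\int u_1\,d\mu - \int u\,d\nu \leq \int u_2\,d(\mu - \nu) - \int L(h)\,d\mu,
$$
and we may take $f = -(6p)^{-p} u_2$.
\end{proof}

\section{{\bf Truncation of the Heat Flow}}

In this section $\rho_t = P_t u$, where $u \geq 0$ is a bounded function of arbitrary total mass.
We fix $0<\ep<T$ and write $\|\cdot\|$ for the norm in $L^2(\mu)$. The map $t \mapsto \rho_t$ is smooth on
$[\ep,T]$ with values in the domain of the Dirichlet form. This domain contains all bounded Lipschitz
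functions, since $M$ is complete and $\mu$ is finite.

The flux $\nabla \rho_t$ will be split according to whether $\rho_t \leq 2$ or $\rho_t>2$.
For the first part, put
$$
v_t = \min(\rho_t - 1,1), \qquad G = \int_\ep^T v_t\,dt, \qquad \phi_0(r) = \min\{(r-1)^2,|r-1|\}.
$$
The next bound says that the truncation preserves the cancellation between different times.

\begin{proposition}\label{low}
We have
$$
\|\nabla G\|^2 \leq 2 \int_\ep^T\!\! \int \phi_0(\rho_s)\,d\mu\,ds + 2\,\|v_T\| \int_\ep^T \|v_s\|\,ds.
$$
\end{proposition}

\begin{proof}
By Jensen's inequality, $v_{t+\tau} \geq P_\tau v_t$ for $\tau>0$. Fix $s$ and integrate this inequality
against $1 - v_s \geq 0$. The map $t \mapsto v_t$ is Lipschitz in $L^2(\mu)$, so letting
$\tau \to 0$ we get, for almost all $t$,
$$
\frac{d}{dt} \int (1-v_s)\,v_t\,d\mu \, \geq \, \int \langle \nabla v_s,\nabla v_t\rangle\,d\mu.
$$
Since $v_t = \rho_t - 1 - (\rho_t - 2)_+$ and the mass of $\rho_t$ is constant,
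$\int (v_T - v_s)\,d\mu \leq \int (\rho_s-2)_+\,d\mu$. Therefore,
$$
\int_s^T\!\! \int \langle \nabla v_s,\nabla v_t\rangle\,d\mu\,dt \leq \int (1-v_s)(v_T - v_s)\,d\mu
\leq \int \big[v_s^2 + (\rho_s - 2)_+ - v_s v_T\big]\,d\mu.
$$
Here $v_s^2 + (\rho_s-2)_+ = \phi_0(\rho_s)$. The integral of the left-hand side over $s \in [\ep,T]$
equals $\frac12 \|\nabla G\|^2$.
\end{proof}

The second part of the flux is controlled in absolute value by a Caccioppoli-type argument.

\begin{proposition}\label{high}
Let $\phi$ be admissible with $K_\phi<\infty$, and let $h \geq 0$ be bounded and $1$-Lipschitz.
Put $Q = K_\phi \int_\ep^T \int_{\rho_t>2} \phi(\rho_t)\,d\mu\,dt$. Then
$$
A \, \equiv \, \int_\ep^T\!\! \int_{\rho_t>2} h\,|\nabla \rho_t|\,d\mu\,dt \, \leq \,
\Big(Q \int h^2 \rho_\ep\,d\mu\Big)^{1/2} + 2Q.
$$
\end{proposition}

\begin{proof}
Let $\Theta(r) = \int_2^\infty (r-s)_+\,\frac{ds}{\phi(s)}$. Then $0 \leq \Theta(r) \leq K_\phi r$ and
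$0 \leq \Theta'(r) \leq K_\phi 1_{\{r>2\}}$. Hence
\begin{align*}
\frac{d}{dt} \int h^2\,\Theta(\rho_t)\,d\mu
 &= -\int \big\langle \nabla (h^2\, \Theta'(\rho_t)),\nabla \rho_t\big\rangle\,d\mu \\
 &\leq -\int_{\rho_t>2} \frac{h^2\,|\nabla \rho_t|^2}{\phi(\rho_t)}\,d\mu
 + 2K_\phi \int_{\rho_t>2} h\,|\nabla \rho_t|\,d\mu.
\end{align*}
Integration in time gives
$$
\int_\ep^T\!\! \int_{\rho_t>2} \frac{h^2\,|\nabla \rho_t|^2}{\phi(\rho_t)}\,d\mu\,dt
\leq K_\phi \Big(\int h^2 \rho_\ep\,d\mu + 2A\Big).
$$
By Cauchy's inequality, $A^2 \leq Q\,(\int h^2 \rho_\ep\,d\mu + 2A)$. As $A$ is finite, the claim follows.
\end{proof}

\section{{\bf One-Dimensional Models}}

By a {\it model} we mean a circle with a reflection symmetry, or a rotationally symmetric sphere,
with a pole $o$ and a symmetric measure $\mu$. The function $z(x) = V(o,d(o,x))$ is uniformly
distributed on $[0,1]$ under $\mu$, and $|\nabla z| = I(z)$ for some function $I$. Thus the radial length
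element is $dz/I(z)$. Put
$$
\beta(y) = \inf_{0<z \leq 4/y} \frac{I(z)}{z} \quad (y \geq 8), \qquad
\beta_0 = \inf_{0<z<1} \frac{I(z)}{\min(z,1-z)}.
$$
For an admissible $\phi$, the function $\psi(r) = \phi(r)/r$ is non-decreasing on $[1,\infty)$.
Also $\phi(r) \geq 2r-3$, so that $\psi(8)>1$. The following estimate uses the classical argument of Nash,
in the form given in \cite{C}.

\begin{proposition}\label{model}
Suppose that the density of $\nu$ is a non-increasing function of $z$ bounded by $m \geq 8$, or that
$\nu = \delta_o$ and $m = \infty$. Then, with an absolute constant $C$,
$$
\En_\phi(\nu) \leq C \int_8^\infty \frac{\psi(\min(y,m))}{y\,\beta(y)^2}\,dy + C\,\frac{\psi(8)}{\beta_0^2}.
$$
\end{proposition}

\begin{proof}
The radial part of the diffusion is a one-dimensional diffusion, two copies of which may be merged when
they meet. Hence $P_t$ preserves the class of non-increasing functions of $z$. In particular,
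$p_t(o,\cdot)$ and $\rho_t$ belong to this class, and
$$
\rho_t \leq \rho_t(o) \leq \min(y(t),m), \qquad {\rm where} \ \ y(t) = p_t(o,o).
$$

With $u = p_{t/2}(o,\cdot)$ we have $y = \|u\|^2$ and $y' = -\|\nabla u\|^2$. Suppose that $y \geq 8$.
The function $w = (u - y/4)_+$ vanishes for $z>4/y$, and $\|w\|^2 \geq y/2$ because $u^2 \leq w^2 + yu/2$.
Moreover,
$$
\beta(y)\,\|w\|^2 = \beta(y) \int_0^1 z\,|(w^2)'|\,dz \leq \int_0^1 I\,|(w^2)'|\,dz \leq 2\,\|w\|\,\|\nabla w\|.
$$
Thus $y' \leq -y\beta(y)^2/8$. Since $\int \phi(\rho_t)\,d\mu \leq 2\psi(\min(y,m))$, the times at which
$y \geq 8$ contribute at most the first term.

At later times $\rho_t \leq 8$, so that $\phi(\rho_t) \leq 8\psi(8)(\rho_t-1)^2$ and $\|\rho_t-1\|^2 \leq 7$.
The above computation, applied on both sides of $z = 1/2$, gives
$\beta_0 \|\rho_t - 1\| \leq 2\,\|\nabla \rho_t\|$. Hence $\|\rho_t - 1\|^2$ decays exponentially
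at rate at least $\beta_0^2/2$, which yields the second term.
\end{proof}

\section{{\bf Heat Kernels, Maximal Functions and Square Functions}}

In Sections 5--7 we work in either of the two settings of Theorem \ref{T4}, and constants depend on the
parameters listed there. In case $a)$, \eqref{DP} holds with $\kappa = n$ and $c_0 = c_0(n)$, by the
Bishop--Gromov theorem and Buser's inequality \cite{Bu}. We recall the known facts to be used.

The conditions \eqref{DP} imply the Gaussian bounds (\cite{SC}, Chapter 5, and \cite{St})
\begin{equation}\label{G}
p_t(x,y) \geq \frac{c\,e^{-Cd(x,y)^2/t}}{V(x,\sqrt t\,)}, \qquad
p_t(x,y) + t\,|\partial_t p_t(x,y)| \leq \frac{C e^{-c\,d(x,y)^2/t}}{V(x,\sqrt t\,)}.
\end{equation}
They also imply the parabolic Harnack inequality
\begin{equation}\label{H}
\rho_s(x) \leq C_H\,\rho_{s'}(y) \quad {\rm if} \ \ d(x,y) \leq \sqrt t, \ \ s \geq t/2, \ \ s + t/2 \leq s' \leq 4t,
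\end{equation}
and H\"older continuity: if $\rho \leq A$ on $B(y,\sqrt t\,) \times [t/2,3t/2]$, then for $0<\ep \leq 1/4$
\begin{equation}\label{Ho}
|\rho_s(x) - \rho_t(y)| \leq CA\,\ep^c \quad {\rm whenever} \ \ d(x,y) \leq \ep\sqrt t, \ \ |s-t| \leq \ep^2 t.
\end{equation}

Let $\M$ be the uncentered Hardy--Littlewood maximal operator. For smooth $f$,
\begin{equation}\label{Haj}
|f(x) - f(z)| \leq C\,d(x,z)\,\big(\gamma_f(x) + \gamma_f(z)\big), \qquad
\gamma_f = \big(\M |\nabla f|^{q_0}\big)^{1/q_0}.
\end{equation}
This follows from the $L^{q_0}$-Poincar\'e inequality (\cite{H-K}, Theorem 3.2). The latter holds with $q_0=1$
in case $a)$ by \cite{Bu}, and with some $q_0 = q_0(c_0,\kappa) < 2$ in case $b)$ by the theorem of
Keith and Zhong \cite{K-Z}.

For a family $F = (F_t)_{t>0}$ of functions on $M$, write $|F| = (\int_0^\infty F_t^2\,dt)^{1/2}$.
Consider the following operator on vector fields and its adjoint, where ${\rm div}$ is the
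divergence with respect to $\mu$:
$$
UX = (P_t\, {\rm div} X)_{t>0}, \qquad U^*F = -\nabla \int_0^\infty P_t F_t\,dt.
$$
They are bounded in $L^2$ by the spectral theorem. In case $a)$ they are bounded in $L^q$ for all
$1<q<\infty$. Indeed, $U$ is the composition of $(-\Delta)^{-1/2}{\rm div}$, which is bounded by
Bakry's theorem on the Riesz transform \cite{Ba}, with $u \mapsto ((-\Delta)^{1/2} P_t u)_{t>0}$, which is
bounded by the Littlewood--Paley--Stein inequality \cite{M}. The operators $\M$ and
$F \mapsto (\M F_t)_{t>0}$ are bounded in every $L^q$, $1<q<\infty$, on doubling spaces \cite{G-L-Y}.

By \eqref{L} and the Marcinkiewicz interpolation theorem in its Orlicz form, each of these four
operators $A$ satisfies, in both cases,
\begin{equation}\label{mod}
\int \Phi(|Au|)\,d\mu \leq C \int \Phi(|u|)\,d\mu \qquad {\rm for} \ \ \Phi = L \ \ {\rm and} \ \ \Phi = L^*.
\end{equation}
Likewise, $\int L^*(\gamma_f)\,d\mu \leq C\int L^*(|\nabla f|)\,d\mu$.

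\section{{\bf The Scale of Nonlinearity}}

The scale above which the heat flow of $\nu$ has bounded density near a point $x$ is
$$
R(x) = \sup\big\{(\sqrt t - d(x,y))_+ : \ \rho_t(y)>2\big\},
$$
with $\sup \emptyset = 0$. This function is finite and $1$-Lipschitz, and $\rho_t(x) \leq 2$ for $t>R(x)^2$.

\begin{proposition}\label{R}
We have $R \leq C \M S_\nu$. In particular, $\int L(R)\,d\mu \leq C \int L(S_\nu)\,d\mu$.
\end{proposition}

\begin{proof}
Let $\rho_t(y)>2$. If $\rho_{2t}(y) \geq 2C_H$, then $\rho \geq 2$ on $B(y,\sqrt t\,) \times [3t,4t]$
by \eqref{H}. Otherwise $\rho \leq 2C_H^2$ on $B(y,\sqrt t\,) \times [t/2,3t/2]$, and \eqref{Ho} shows that
$\rho \geq 3/2$ on $B(y,\ep\sqrt t\,) \times [t,(1+\ep^2)t]$ for a small constant $\ep$.
In both cases $S_\nu \geq c\sqrt t$ on $B(y,\ep \sqrt t\,)$. By the doubling condition,
$\M S_\nu \geq c\sqrt t$ on $B(y,\sqrt t\,)$. This proves the first claim, and \eqref{mod} gives the second.
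\end{proof}

\begin{proposition}\label{Carl}
Let $0 \leq b<2$. Let $\omega \geq 0$ be a Borel function on $\{R>0\}$ such that
$\omega(y) \leq C\omega(x)$ whenever $d(x,y) \leq R(y)/2$. Then
$$
\iint_{\rho_t>2} \omega\, \Big(\frac{R}{\sqrt t}\Big)^b \rho_t \, \leq \, \frac{C}{2-b} \int_{R>0} \omega R^2\,d\mu.
$$
\end{proposition}

\begin{proof}
Let $\rho_t(y)>2$, so that $\sqrt t \leq R(y)$. For $x \in B(y,R(y)/2)$ we have
$R(y)/2 \leq R(x) \leq 2R(y)$. Consequently $y \in B_x = B(x,R(x))$, $t \leq 4R(x)^2$, and
$V(y,R(y)/2) \geq c\,\mu(B_x)$. Averaging over these $x$ and changing the order of integration,
we bound the left-hand side by
$$
C \int_{R>0} \omega(x) \int_0^{4R(x)^2} \Big(\frac{R(x)}{\sqrt t}\Big)^b\,
\Big[\frac{1}{\mu(B_x)} \int_{B_x} \rho_t\,d\mu\Big]\,dt\,d\mu(x).
$$
By the semigroup property and the lower bound in \eqref{G}, the expression in square brackets does not
exceed $C\rho_{5R(x)^2}(x) \leq 2C$. It remains to integrate in $t$.
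\end{proof}

\section{{\bf Increments along an Optimal Plan}}

Let $\pi$ be an optimal plan for $\T_L(\mu,\nu)$, and let $D(x)$ be the conditional mean of $d(x,y)$
under $\pi$, given $x$. By Jensen's inequality and \eqref{mod},
\begin{equation}\label{D}
\int L(\M D)\,d\mu \leq C\int L(D)\,d\mu \leq C\,\T_L(\mu,\nu).
\end{equation}
The next statement rests on the idea behind the $L^\infty$-estimate of \cite{B-J-R}.

\begin{proposition}\label{mid}
There is a constant $C_1$ such that, for all $(x,y)$ in the support of $\pi$, the function
$R_1 = C_1 \M D$ is at least $d(x,y)$ on the ball $B(y,d(x,y))$.
\end{proposition}

\begin{proof}
Let $r = d(x,y)>0$, and let $w$ be a midpoint between $x$ and $y$. Choose $\ep>0$ such that
$2(\frac12 + 2\ep)^{p_-}<1$. Suppose that the support of $\pi$ contains a pair $(x',y')$ with
$d(x',w) \leq \ep r$ and $d(x',y') \leq \ep r$. Then, by the cyclical monotonicity of the support,
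$$
L(r) \leq L(d(x,y')) + L(d(x',y)) \leq 2L\big((\tfrac12 + 2\ep)\,r\big) < L(r),
$$
which is impossible. Hence $D \geq \ep r$ a.e. on $B(w,\ep r)$, and the claim follows by doubling.
\end{proof}

Since $\nu$ may be singular, we need a version of \eqref{Haj} which involves the point $x$ only.

\begin{proposition}\label{incr}
Suppose that $|F|$ is bounded, and that $F_t(z)$ vanishes for $t \leq R_1(z)^2$ and for all $t$ outside
a compact subset of $(0,\infty)$. Put $f = \int_0^\infty P_t F_t\,dt$. There is a function $\Gamma$
such that, on the support of $\pi$,
$$
|f(y) - f(x)| \leq d(x,y)\,\Gamma(x), \qquad {\rm and} \qquad \int L^*(\Gamma)\,d\mu \leq C \int L^*(|F|)\,d\mu.
$$
\end{proposition}

\begin{proof}
The function $f$ is smooth. Let $r = d(x,y)>0$ and $s = r^2$. Integrating \eqref{Haj} against
$p_s(y,z)\,d\mu(z)$ and summing \eqref{G} over dyadic annuli, we get
$$
|P_s f(y) - f(x)| \leq Cr\,\big(\gamma_f(x) + \M\gamma_f(x)\big).
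$$

Next, $f(y) - P_s f(y) = \int_0^\infty (P_t - P_{t+s}) F_t(y)\,dt$. For $t \geq s$, the bound on
$\partial_t p_t$ shows that the integrand is at most $C\,\frac{s}{t}\,\M F_t(x)$ in absolute value.
For $t<s$ we have $|P_{t+s}F_t(y)| \leq C\M F_t(x)$. In this range $F_t = 0$ on $B(y,r)$ by
Proposition \ref{mid}, so that also
$$
|P_t F_t(y)| \leq C \sum_{j \geq 0} \frac{V(y,2^{j+1} r)}{V(y,\sqrt t\,)}\,e^{-c\,4^j s/t}\,\M F_t(x) \leq C \M F_t(x).
$$
Since $\int_0^\infty \min(1,s/t)^2\,dt = 2r^2$, Cauchy's inequality gives the first claim with
$$
\Gamma = C\,\Big(\gamma_f + \M\gamma_f + \Big(\int_0^\infty (\M F_t)^2\,dt\Big)^{1/2}\Big).
$$
The second claim follows from \eqref{mod} and the bound for $\gamma_f$ after it, because $\nabla f = -U^*F$.
\end{proof}

\section{{\bf Proof of Theorem \ref{T2} and Theorem \ref{T3}}}

All constants in this section are absolute.

\begin{proof}[Proof of Theorem $\ref{T2}$]
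We may assume that $\En = \En_\phi(\nu)$ is finite. Let $(f,h)$ be a test pair for $L(r) = r^2$,
so that $|\nabla f| \leq h$. For a bounded solution as in Section 3,
$$
\int f\,(\rho_\ep - \rho_T)\,d\mu = \int_\ep^T\!\!\int \langle \nabla f,\nabla \rho_t\rangle\,d\mu\,dt
\leq \|h\|\,\|\nabla G\| + A.
$$
Now let $\rho_t$ be the heat flow of $\nu$. Apply this inequality and Propositions \ref{low}--\ref{high}
on $[\ep,T-\ep]$ to $u = \min(\rho_\ep,j)$. As $j \to \infty$, $P_t u$ increases to $\rho_{t+\ep}$.
Using dominated convergence and $v_t^2 \leq \phi_0(\rho_t) \leq \phi(\rho_t)$, we obtain
$$
\int f\,(\rho_{2\ep} - \rho_T)\,d\mu \leq \|h\| \Big(2\En + 2\sqrt{T\En}\,\|v_T\|\Big)^{1/2} +
\Big(K_\phi \En \int h^2 \rho_{2\ep}\,d\mu\Big)^{1/2} + 2K_\phi \En.
$$
The function $t \mapsto \int \phi(\rho_t)\,d\mu$ is non-increasing and integrable. Hence, as $T \to \infty$,
$T\|v_T\|^2 \to 0$ and $\rho_T \to 1$ in $L^1(\mu)$. Also, $\rho_{2\ep}\,\mu \to \nu$ weakly as $\ep \to 0$.
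With $a^2 = 2(1+K_\phi)\,\En$, we conclude that for every test pair
\begin{equation}\label{test}
\int f\,d(\nu - \mu) \leq a\,\big(\|h\|_{L^2(\mu)} + \|h\|_{L^2(\nu)}\big) + a^2.
\end{equation}

The pair $(h^2/2,h)$ is also a test pair, and for it \eqref{test} yields
$\|h\|_{L^2(\nu)} \leq \|h\|_{L^2(\mu)} + 4a$. Therefore, by Proposition \ref{dual},
$$
W_2^2(\mu,\nu) \leq \sup_{x \geq 0}\, \big[144\,(2ax + 5a^2) - x^2\big] = Ca^2,
$$
which is \eqref{main}.

For the converse, fix $m>8$. Put $I_0(z) = z\,\psi(4/z)$ on $[4/m,1/2]$, and extend $I_0$ continuously
by constants to $[0,1]$. Choose a smooth function $I$ between $I_0$ and $2I_0$ which is constant near the
endpoints. Glue two copies of $[0,1]$, each with length element $dz/I(z)$ and measure $dz/2$, into a circle.
For this model, $\beta_0 \geq \psi(8)$,
$$
\beta(y) \geq \psi(y) \ \ (8 \leq y \leq m), \qquad \beta(y) \geq \psi(m)\,y/m \ \ (y \geq m).
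$$
Let $\nu$ be the normalized restriction of $\mu$ to $\{z \leq 1/m\}$, and let $K_m = \int_8^m dr/\phi(r)$.
By Proposition \ref{model}, $\En_\phi(\nu) \leq C(1+K_m)$. On the other hand, the distance from the support
of $\nu$ to $\{z \geq 1/2\}$ is at least $\int_{4/m}^{1/2} dz/(2I_0) = K_m/2$. Hence
$W_2^2(\mu,\nu) \geq K_m^2/8$, and
$$
A \geq cK_m^2/(1+K_m).
$$
In addition, $A \geq 1$. Indeed, for the density $1 + \cos x$ on the standard circle,
$\En_\phi = 1/4$ and $W_2 \geq W_1 \geq 1/2$. Since $\lim_{m \to \infty} K_m \geq K_\phi - 2$,
we get $A \geq c(1+K_\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{T3}$]
Under non-negative Ricci curvature, the heat flow satisfies the evolution variational inequality
$\frac{d}{dt}\,W_2^2(\mu,\rho_t\mu) \leq -2\,\Ent(\rho_t)$, cf. \cite{E}. Its integral is the first
inequality in \eqref{ent}.

For the second one, we use the Harnack inequality of Li and Yau \cite{L-Y},
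$$
p_t(y,z) \leq p_s(x,z)\,(s/t)^{n/2}\,e^{d(x,y)^2/(4(s-t))}, \qquad 0<t<s.
$$
Given $k \geq e^{2n}$, define $\lambda \geq 1$ by $k = 2(1+\lambda^2)^{n/2}$, so that
$\lambda^2 \geq k^{2/n}/8$, and take $s = (1+\lambda^2)\,t$. Then $p_t(y,z) \leq k\,p_s(x,z)$ whenever
$d(x,y) \leq \lambda\sqrt t$. If $\pi$ is an optimal plan for $W_2$, it follows that
$$
\rho_t(z) \leq k + \int_{d(x,y)>\lambda\sqrt t}\, p_t(y,z)\,d\pi(x,y).
$$
Hence, writing $W_2 = W_2(\mu,\nu)$,
$$
\iint (\rho_t - k)_+ \leq \int_0^\infty \pi\{d^2>\lambda^2 t\}\,dt \leq 8\,k^{-2/n}\,W_2^2.
$$
Therefore the convex function $\Xi(r) = \frac1n \int_{e^{2n}}^\infty (r-k)_+\,k^{1/n-1}\,dk$ satisfies
$\iint \Xi(\rho_t) \leq 2W_2^2$. It vanishes on $[0,2]$, and for $r \geq e^{4n}$,
$$
\Xi(r) \geq \tfrac{r}{2}\,\big((r/2)^{1/n} - e^2\big) \geq \tfrac18\, r^{1+1/n}.
$$

Let $\phi_1$ be the admissible function with $\phi_1''(r) = 4/r$ for $r>2$. The ratio of $\phi_1(r)$ to
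$r\log r - r+1$ lies between $1$ and $4$. Take $\phi = \phi_1 + \ep\,\Xi$ with $0<\ep<1$.
Splitting the integral $K_\phi$ at $r = e^{bn}$, where $b = 4 + \log(n/\ep)$, we find
$1 + K_\phi \leq C\log(bn)$. By Theorem \ref{T2},
$$
W_2^2 \leq C\log(bn)\,\Big(\int_0^\infty \Ent(\rho_t)\,dt + \ep\, W_2^2\Big).
$$
Since $W_2$ is finite, the last term is absorbed for $\ep = c/n$ with a small absolute constant $c$.
With this choice $\log(bn) \leq C\log(n+1)$, and \eqref{ent} is proved.

It remains to show optimality for $n \geq 2$. Round off the two corners of the concave function
$$
\min\big\{nz,\ n(1-z),\ -z\log z - (1-z)\log(1-z)\big\},
$$
changing it at most by a factor of $2$. This gives a smooth concave function $J$ on $[0,1]$, symmetric
about $1/2$, with $J(z) = nz$ near zero. Put $I = J^{1-1/n}$ and $g = J^{1/n}$, and equip
$(0,1) \times S^{n-1}$ with the metric
$$
I(z)^{-2}\,dz^2 + g(z)^2\,d\theta^2.
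$$
The derivative of $g$ with respect to radial length is $J'(z)/n$. It is non-increasing and equals $\pm 1$
near the ends. So the metric extends smoothly to the sphere $S^n$ and has non-negative sectional curvature.
Its volume element is proportional to $dz\,d\theta$, and we obtain a model with
$$
I(z) \asymp z^{1-1/n} \min(n,\log(1/z)), \qquad 0<z \leq 1/2.
$$
Here $\beta_0 \geq c$ and $\beta(y) \geq c\,y^{1/n}\min(n,\log y)$. For $\nu = \delta_o$,
Proposition \ref{model} with $\phi = \phi_1$ gives
$$
\int_0^\infty \Ent(\rho_t)\,dt \leq C + C\int_2^\infty \frac{u\,e^{-2u/n}}{\min(n,u)^2}\,du \leq C\log n.
$$
On the other hand, the distance from $o$ to $\{z \geq 1/2\}$ is at least
$\int_{e^{-n}}^{1/2} dz/I(z) \geq c\log n$. Hence $W_2^2(\mu,\nu) \geq c\log^2 n$.
\end{proof}

\section{{\bf Proof of Theorem \ref{T4}}}

{\it The upper bound in \eqref{LP}.} Let $(f,h)$ be a test pair. Differentiating $\int P_{2t}f\,d\nu$
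in $t$, we get
$$
\int f\,d(\nu-\mu) = -2\iint (\Delta P_t f)\,(\rho_t - 1).
$$
By Cauchy's inequality in $t$, the region $\rho_t \leq 2$ contributes at most
$2\int |U\nabla f|\,S_\nu\,d\mu$.

For the region $\rho_t>2$, note that $|f(z) - f(y)| \leq d(y,z)\,\ell(h(y) + d(y,z))$.
Since $\partial_t p_t(y,\cdot)$ has mean zero, \eqref{G} and \eqref{L} give
$$
|\Delta P_t f(y)| \leq C\,t^{-1/2}\,\ell\big(h(y) + \sqrt t\,\big).
$$
In this region $\sqrt t \leq R(y)$. So Proposition \ref{Carl}, with $b=1$ and $\omega = \ell(h+R)/R$,
bounds its contribution by $C\int R\,\ell(h+R)\,d\mu$.

By \eqref{Y}, \eqref{mod} and Proposition \ref{R}, it follows that for every $\ep>0$
$$
\int f\,d(\nu-\mu) \leq \ep \int L(h)\,d\mu + C_\ep \int L(S_\nu)\,d\mu.
$$
Take $\ep = (6p_+)^{-p_+}$ and apply Proposition \ref{dual}.

\vskip2mm
{\it The lower bound in \eqref{LP}.} For $j>1$, let $g_t(z) = \rho_t(z) - 1$ if $t>R_1(z)^2$ and $1/j<t<j$,
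and let $g_t(z) = 0$ otherwise. The function $S_j = |g|$ is bounded. Put $F_t = g_t\,L(S_j)/S_j^2$,
with $F_t = 0$ where $S_j = 0$. Then $|F| = \ell(S_j)$. For the functions $f$ and $\Gamma$ of
Proposition \ref{incr},
$$
\int L(S_j)\,d\mu = \iint F_t\,(\rho_t - 1) = \int (f(y) - f(x))\,d\pi(x,y) \leq \int D\,\Gamma\,d\mu.
$$
Moreover, $\int L^*(\Gamma)\,d\mu \leq C\int L(S_j)\,d\mu$ by the first inequality in \eqref{Y}.
The second inequality in \eqref{Y}, with a small $\ep$, now gives
$\int L(S_j)\,d\mu \leq C\,\T_L(\mu,\nu)$. Finally, $S_j$ increases with $j$, and
$S_\nu \leq R_1 + \lim_j S_j$. It remains to use \eqref{D}.

\vskip2mm
{\it The last claim in $b)$.} Since $\phi(r) \geq \min\{(r-1)^2,1\}$,
$$
\int S_\nu^2\,d\mu \, \leq \, \En_\phi(\nu) \, \leq \, \int S_\nu^2\,d\mu + c_1\iint_{\rho_t>2} \rho_t^\alpha.
$$
If $\sqrt t \leq R(y)$, then \eqref{G} and doubling give, for a sufficiently large constant $C_2>1$,
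$$
\rho_t(y) \leq C\,\big(R(y)/\sqrt t\,\big)^\kappa\,\rho_{C_2R(y)^2}(y) \leq 2C\,\big(R(y)/\sqrt t\,\big)^\kappa.
$$
Apply Proposition \ref{Carl} with $\omega = 1$ and $b = \kappa(\alpha-1)<2$, and then Proposition \ref{R}.
We get $\iint_{\rho_t>2}\rho_t^\alpha \leq C\int S_\nu^2\,d\mu$, and the claim follows from \eqref{LP}.
\qed

\section{{\bf Empirical Measures. Proof of Corollary \ref{C5}}}

For $\nu = \mu_N$, the random variable $\rho_t(x) = \frac1N \sum_{i=1}^N p_t(x,X_i)$ has mean $1$ and
variance $u = (p_{2t}(x,x) - 1)/N$.

\vskip2mm
$a)$ Let $\phi$ be the admissible function with $\phi''(r) = (\log r)/r$ for $r>2$. Then $K_\phi<\infty$, and
$$
\phi(r) \leq C\min\big\{(r-1)^2,\ 1 + r\log^2(e+r)\big\}.
$$
The function $\Psi$ is concave. Jensen's inequality for the size-biased law of $\rho = \rho_t(x)$ gives
$\E\,\rho\log^2(e+\rho) \leq \log^2(e+1+u)$. Hence $\E\,\phi(\rho) \leq C\Psi(u)$, and the first
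inequality follows from Theorem \ref{T2}.

For the second one, apply Jensen's inequality in $x$ and note that
$$
\frac1N \int (p_t(x,x) - 1)\,d\mu(x) = \frac1N\sum_{k \geq 1} e^{-\lambda_k t} \leq
\frac1N \sum_{k=1}^N e^{-\lambda_k t} + \sum_{j \geq 0} 2^j e^{-\lambda_{2^j N}\,t}.
$$
It remains to use the subadditivity of $\Psi$, together with $\Psi(u) \leq u$ and
$\int_0^\infty \Psi(2^j e^{-\lambda t})\,dt \leq C(j+1)^3/\lambda$.

\vskip2mm
$b)$ Fix $x$, and put $S = S_{\mu_N}(x)$, $\sigma = \sigma_N(x)$, $b_t = 1/(NV(x,\sqrt t\,))$.
It suffices to show that $\E S^q \leq C_q\,\sigma^q$ for all $q \geq 2$, and that $\E S^2 \geq c\,\sigma^2$.
Indeed, \eqref{L} and the Paley--Zygmund inequality then give $\E L(S) \asymp L(\sigma)$, and
Theorem \ref{T4} applies.

Let $t_0$ be the first time at which $b_t = 1$. Note that $\sigma^2 \geq \max(t_0,d_M^2/N)$. We have
$S \leq \sqrt{t_0} + \|\xi_1 + \dots + \xi_N\|$, where $\xi_i(t) = (p_t(x,X_i) - 1)/N$ are independent
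centered random elements of $L^2(t_0,\infty)$. For $t \leq d_M^2$, \eqref{G} gives $|\xi_i(t)| \leq Cb_t$ and
$N\,\E\,\xi_i(t)^2 \leq Cb_t$. For $t \geq d_M^2$, the Poincar\'e inequality on $M$ and \eqref{G} give
$|p_t - 1| \leq Ce^{-ct/d_M^2}$. Thus $\|\xi_i\| \leq C\sigma$ and $N\,\E\|\xi_i\|^2 \leq C\sigma^2$.
The upper bounds on the moments of $S$ now follow from Rosenthal's inequality in Hilbert space.

Since $M$ is connected and doubling, $V(x,\ep d_M) \leq C\ep^c$ for $0<\ep<1$. So, by \eqref{G}, there is
$c_2 \in (0,1/2)$ such that $u \geq c\,b_t$ for $t \leq t_2 = 2c_2d_M^2$. Let $t_1 = \min(t_0,t_2/2)$.
For $t_1 \leq t \leq t_2$ we have $b_t \leq C$, and therefore
$$
\E\,(\rho_t(x) - 1)^4 \leq C\,(b_t^2 + b_t^3) \leq Cb_t^2.
$$
By the Paley--Zygmund inequality, $\E\min\{(\rho_t(x)-1)^2,1\} \geq c\,b_t$ in this range.
Finally, $b_t$ is non-increasing, and $b_{2t_1} \geq c$ by doubling. Hence
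$$
\E S^2 \geq c\int_{t_1}^{t_2} b_t\,dt \geq c\,\Big(t_1 + \int_{t_1}^{d_M^2} b_t\,dt\Big) \geq c\,\sigma^2.
$$
\qed

\end{document}
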